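# On linked mixing sets: approximation limits of cutting planes and branching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed-integer vertex covers on bipartite graphs, which generalize the mixing set of Günlük and Pochet (2001). Dash and Günlük (2008) showed that mixing inequalities have short MIR cutting-plane proofs. We show that when mixing sets are linked along a graph, every short proof in the original variables can stay far from the optimal value.

For infinitely many $n$ we construct an instance with $n$ variables, right-hand sides in $\{1/3,2/3,1\}$ and optimal value $21n/20$, on which every branch-and-cut proof of size $\ell$ leaves an additive gap of at least $\Omega(n/\log^{20}(n\ell))-1$. The proof may use any disjunction on the integer variables, at a cost equal to its number of terms, and may branch on any hyperplane. Valid inequalities involving fewer than half of the continuous variables are free. New variables are not allowed.

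In particular, for fixed $0<\delta<1$, a gap of $n^{1-\delta}$ requires size $2^{\Omega(n^{\delta/20})}$. After adding $O(n)$ binary variables, $O(n)$ three-term mixing inequalities give the exact optimal value.

## 1 Introduction

Let $0<b_1<\dots<b_t\le 1$. The *mixing set* of Günlük and Pochet [13] consists of the points $(s,z)\in\mathbb R_+\times\mathbb Z^t$ with $s+z_k\ge b_k$ for all $k$. These points satisfy the *mixing inequality*

$$s+b_1z_1+\sum_{k=2}^t(b_k-b_{k-1})z_k\ \ge\ b_t. \tag{1}$$

Dash and Günlük [9] derive (1) with $O(t^2)$ mixed-integer rounding (MIR) cuts. For this set, general-purpose cuts therefore reproduce the special-purpose inequalities at polynomial cost.

The mixing set is the case of a star in the *mixed-integer vertex cover problem*

$$\min\{cx\ :\ x_u+x_v\ge b_{uv}\ \text{ for all edges } uv,\quad x\ge0,\quad x_i\in\mathbb Z\ \text{ for } i\in I\} \tag{2}$$

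on a bipartite graph. This model is equivalent to the dual network model of Conforti, Di Summa, Eisenbrand and Wolsey [4], and it contains several sets that arise in production planning [6]. Its matrix is totally unimodular. It has an extended formulation whose size is polynomial in the size of the graph and the common denominator of $b$ [4], and it is solvable in strongly polynomial time [20]. When $2b$ is integral, its convex hull is known in the original variables [5], and one round of Chvátal cuts gives this hull after the continuous variables are doubled [10].

We ask whether cuts and branching in the original variables can keep pace with these formulations, at least up to a tolerance. The answer is negative already for denominator three. We construct instances of (2) with $n$ variables, maximum degree three, costs in $\{1,3\}$ and optimal value $21n/20$. If a proof of size $\ell$ establishes the lower bound $21n/20-\gamma$, then

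$$\gamma+1\ \ge\ \Omega\!\left(\frac{n}{\log^{20}(n\ell)}\right). \tag{3}$$

This is Theorem 5.2. It applies to MIR, mixing and multi-row disjunctive cuts with arbitrary coefficients, combined with branching on arbitrary hyperplanes. The hyperplanes may involve the continuous variables. The starting formulation may contain any number of valid inequalities that each involve fewer than half of the continuous variables. By (3), a proof of polynomial size leaves a gap that is linear in $n$ up to a polylogarithmic factor. Rounding the bound, or pruning with a constant absolute tolerance, does not close such a gap.

Superpolynomial lower bounds are known for Gomory–Chvátal proofs (Pudlák [19]), split cut proofs (Dash [8]), mixing proofs [9], and branching on general split disjunctions (Gläser and Pfetsch [12]). These results concern the infeasibility of 0-1 systems and rest on lower bounds for monotone real circuits. For problems with continuous variables, Dadush and Tiwari [7] and Dey and Shah [11] give exponential bounds for trees that branch only on the integer variables and use no cuts. The bound (3) allows both cuts and branching, applies to approximate bounds, and uses no circuit lower bound.

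Our argument follows the *median* of the coefficients of the continuous variables. The median is zero for every starting inequality and positive for the objective. We show that it is almost linear on the vectors occurring in a short proof, with an error controlled by the slack at a suitable optimal point. Adding these errors step by step would lose a factor as large as the length of the proof. Our main technical result, Theorem 4.1, reduces this loss to a power of the logarithm of the length.

The use of an expander follows the lower bounds for Tseitin formulas in resolution [2]. Our view of a proof as a computation with a fixed supply of vectors is related to the work of Jerrum and Snir [14].

The result has two limitations. It does not cover reformulations, such as adding variables or declaring multiples of the continuous variables to be integral. We also do not know whether the logarithmic factor in (3) can be removed for proofs of polynomial size. We have not optimized its exponent.

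Below we define the proofs that we consider. Section 2 gives the instances and Section 3 studies the median. Section 4 proves the geometric theorem, and Section 5 derives the lower bound.

### 1.1 Preliminaries

Write $x=(s,z)$, where $s\in\mathbb R^C$ is continuous and $z\in\mathbb Z^I$ is integral. Let $X$ be a set of such points and let $Ax\ge b$ be a finite system valid for $X$. A *disjunctive proof* of $cx\ge\beta$ from $Ax\ge b$ is a finite rooted tree whose root carries the system $Ax\ge b,\ cx<\beta$. Each child inherits the system of its parent, and each inner node is of one of two kinds.

* **(H)** An affine function $h$ of all the variables is chosen. One child adds $h(x)\ge0$ and the other adds $h(x)<0$.
* **(D)** Polyhedra $D_1,\dots,D_t\subseteq\mathbb R^I$ are chosen whose union contains $z$ for every $(s,z)\in X$. The $i$th child adds the inequalities defining $D_i$.

The system at each leaf must have no real solution. The *size* of the proof is its number of leaves.

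These proofs include branch-and-cut, by a simulation similar to the one in [1]. A node with LP bound at least $\beta$ is a leaf. If a cut $h(x)\ge0$ is valid on each term of a $t$-term disjunction, we branch on $h$ and close the side $h(x)<0$ with that disjunction. This adds $t$ leaves. An MIR cut is a split cut [18] and so adds two leaves. A mixing inequality with $t$ terms adds $O(t^2)$ leaves by [9].

We call an inequality *sparse* if fewer than half of the continuous variables have a nonzero coefficient in it. All logarithms are to base two, and all implied constants are absolute.

## 2 A family of linked mixing sets

There is a constant $\eta_0>0$ such that, for infinitely many $r$, some cubic bipartite graph $H$ on $2r$ nodes has at least $\eta_0|S|$ edges leaving every set $S$ of at most $r$ nodes [17]. Color the edges of $H$ properly with colors $0,1,2$.

Replace each edge $ab$ of color $t$ by a path $a,v',u,v'',b$ whose edges have colors $t,\ t+1,\ t+2,\ t$ modulo 3. Attach a pendant edge to each of $v',u,v''$, and give it the color missing at that node.

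Let $U$ consist of the nodes of $H$ and the middle nodes $u$. Let $V$ consist of the nodes $v',v''$, and put $C=U\cup V$. Let $E$ be the set of path edges and $I$ the set of pendant edges. Every edge in $E$ joins $U$ to $V$, and we write it as $uv$ with $u\in U$. We have

$$|C|=11r,\qquad |E|=12r,\qquad |I|=9r,\qquad n=|C|+|I|=20r.$$

Each $w\in C$ meets exactly one edge of each color $t$, which we denote by $e_t(w)$. For $e=e_t(w)$, set $b_{we}=(t+1)/3$ if $w\in U$, and $b_{we}=(3-t)/3$ if $w\in V$. Define

$$X=\left\{(s,z)\in[0,1]^C\times\{0,1\}^I\ :\ \begin{array}{ll}s_u+s_v\ge1& (uv\in E),\\ s_w+z_e\ge b_{we}& (e\in I\text{ attached to } w)\end{array}\right\}$$

and

$$cx=3\sum_{w\in C}s_w+\sum_{e\in I}z_e .$$

This is an instance of (2) with the bounds $x\le1$ added. The bounds do not change the optimal value, and a proof for the problem without them is also a proof for $X$.

### 2.1 The optimal value

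**Lemma 2.1** *The inequality $cx\ge21r$ is valid for $X$.*

**Proof.** For fixed $z$, total unimodularity gives an optimal $s$ with $3s$ integral, so it suffices to consider such points.

Let $e=uv\in E$ have color $t$. Either $s_u\ge b_{ue}$, or $s_u\le t/3$ and hence $s_v\ge b_{ve}$. We can therefore choose binary $z_{ue},z_{ve}$ with

$$z_{ue}+z_{ve}=1,\qquad s_u+z_{ue}\ge b_{ue},\qquad s_v+z_{ve}\ge b_{ve}. \tag{4}$$

For a pendant edge $e$ at $w$, put $z_{we}=z_e$. The three constraints $s_w+z_{we}\ge b_{we}$ at a node $w$ form a mixing set with right-hand sides $1/3,2/3,1$. By (1),

$$3s_w+\sum_{e\ni w}z_{we}\ \ge\ 3. \tag{5}$$

Summing over $C$ gives $cx+12r\ge33r$. ∎

Thus $11r$ three-term mixing inequalities prove the bound once the variables in (4) are added. The next lemma shows that the bound is attained.

### 2.2 Optimal points that can be perturbed

Consider the following relations on $E\cup I$:

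$$e_0(w)\prec e_1(w)\prec e_2(w)\quad(w\in C),\qquad e_t(u)\prec e_t(v)\quad(uv\in E\text{ not of color } t). \tag{6}$$

To see that they are acyclic, assign types to the edges at each path $a,v',u,v'',b$. The pendant edge at $u$ has type 0, the edges $av'$ and $v''b$ have type 1, the edges $v'u$ and $uv''$ have type 2, and the other two pendant edges have type 3.

A relation of the second kind in (6) preserves the color and increases the type. Indeed, if $u$ is a node of $H$, it leads from type 1 to type 2 or 3. If $u$ is a middle node, it leads from type 0 to type 1, or from type 2 to type 3. Hence every relation increases $4\cdot\text{color}+\text{type}$, which lies between 0 and 11.

The relations therefore generate a strict partial order, also denoted by $\prec$. Each edge occurs in a bounded number of relations, so it is comparable with at most $\Delta$ other edges, for an absolute constant $\Delta$.

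For $a\in\mathbb R^C$ and $e=uv\in E$, write $\nabla_ea=a_u-a_v$.

**Lemma 2.2** *Let $M\subseteq E$ be an antichain. There is a point $p^M\in X$ with $cp^M=21r$ such that every inequality valid for $X$, with coefficient vector $a$ on the continuous variables, has slack at least $\frac16\sum_{e\in M}|\nabla_ea|$ at $p^M$.*

**Proof.** Choose $y_e\in[0,1]$ arbitrarily for $e\in M$. For the other edges, put $y_f=1$ if $f\prec e$ for some $e\in M$, and $y_f=0$ otherwise. Then $f\prec f'$ implies $y_f\ge y_{f'}$, and $y$ is integral on $I$. Define

$$s_u=\frac13\sum_{e\ni u}y_e\quad(u\in U),\qquad s_v=1-\frac13\sum_{e\ni v}y_e\quad(v\in V).$$

For a pendant edge $e$, put $z_e=1-y_e$ if it is attached to $U$, and $z_e=y_e$ if it is attached to $V$.

For $uv\in E$ we have $y_{e_t(u)}\ge y_{e_t(v)}$ for all $t$, so $s_u+s_v\ge1$. Now let $e$ be a pendant edge of color $t$ with $z_e=0$. If $e$ is attached to $u\in U$, then $y=1$ on the edges of colors $0,\dots,t$ at $u$, so $s_u\ge b_{ue}$. If it is attached to $v\in V$, then $y=0$ on the edges of colors $t,\dots,2$ at $v$, so $s_v\ge b_{ve}$. Thus $(s,z)\in X$. Each edge contributes $y_e+(1-y_e)$ to the objective, which therefore equals $21r$.

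Let $p^M$ be the point with $y_e=1/2$ for all $e\in M$. Changing $y_e$ by $\pm1/2$ changes $as$ by $\pm\nabla_ea/6$ and leaves $z$ unchanged. These changes can be made independently for all $e\in M$, and the bound on the slack follows. ∎

## 3 Medians of coefficient vectors

Let $\operatorname{med}(a)$ be the median of the coordinates of $a\in\mathbb R^C$, taking the average of the two middle values when $|C|$ is even. Then $\operatorname{med}(\lambda a)=\lambda\operatorname{med}(a)$ for every real $\lambda$. An interval containing more than half of the coordinates contains the median. In particular, the continuous coefficients of a sparse inequality have median zero.

We first record a consequence of expansion, obtained by the usual pruning argument.

**Lemma 3.1** *There are constants $\alpha,\kappa_1>0$ with the following property. For every $F\subseteq E$ with $|F|\le\alpha n$, some node $w_0$ is within distance $\kappa_1\log n$ of more than half of the nodes in the graph $(C,E\setminus F)$.*

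**Proof.** For $S\subseteq C$, let $\partial S$ be the set of edges of $E$ leaving $S$, and let $S_0$ be the set of nodes of $H$ in $S$. A node of $S\setminus S_0$ lies on a path with both ends in $S_0$, or on a path containing an edge of $\partial S$. Hence $|S|\le\frac{11}2|S_0|+3|\partial S|$, and the same holds for the complement of $S$. Also $|\partial S|\ge\eta_0\min\{|S_0|,2r-|S_0|\}$. It follows that, for a constant $\eta>0$,

$$|\partial S|\ge\eta|S|\qquad\text{whenever }|S|\le3|C|/4 .$$

Define $\alpha$ by $\alpha n=\eta|C|/8$. Let $S$ be a largest set with $|S|\le3|C|/4$ and $|\partial S\setminus F|\le\eta|S|/2$. Then $\eta|S|/2\le|F|$, so $|S|\le|C|/4$.

Let $S'\subseteq C\setminus S$ be nonempty with $|S'|\le|C|/2$. By the maximality of $S$, more than $\eta|S'|/2$ edges of $E\setminus F$ join $S'$ to $C\setminus(S\cup S')$. So, after $S$ and $F$ are deleted, the balls around any remaining node grow by a factor of at least $1+\eta/6$ per step until they have more than $|C|/2$ nodes. ∎

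We now choose an antichain at random. Mark each edge of $E$ independently with probability $1/2$. Let $M$ consist of the marked edges that are comparable with no other marked edge. Given $0<\pi\le1$, obtain $M'$ by keeping each edge of $M$ independently with probability $\pi$.

The event $e\in M'$ has probability at least $2^{-\Delta-1}\pi$ and depends only on the choices for $e$ and the edges comparable with it. Every $F\subseteq E$ contains at least $|F|/(\Delta^2+1)$ edges for which these sets of choices are disjoint. Therefore

$$\Pr[F\cap M'=\emptyset]\ \le\ \exp(-\alpha'\pi|F|) \tag{7}$$

for a constant $\alpha'>0$. The next proof is a sample compression argument in the sense of Littlestone and Warmuth [16].

**Lemma 3.2** *Let $W\subseteq\mathbb R^C$ be a fixed subspace of dimension at most $k$. With probability at least $1-n^k\exp(-\alpha\alpha'\pi n)$, there is a node $w_0$ such that*

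$$|\operatorname{med}(a)-a_{w_0}|\ \le\ \kappa_1\log n\sum_{e\in M'}|\nabla_ea|\qquad\text{for all }a\in W. \tag{8}$$

**Proof.** For $J\subseteq E$ with $|J|\le k$, define

$$F(J)=\Big\{e\in E\ :\ |\nabla_ea|>\sum_{f\in J}|\nabla_fa|\ \text{ for some }a\in W\Big\}.$$

There are at most $(|E|+1)^k\le n^k$ such sets $J$. By (7), with the stated probability, $M'$ meets every $F(J)$ that has more than $\alpha n$ elements. Assume that this happens.

Among the linear functions $\nabla_e|_W$ with $e\in M'$, choose a basis of their span whose determinant is largest in absolute value. Let $J$ be its index set. By Cramer's rule, each of these functions is a combination of the basis with coefficients in $[-1,1]$. Thus $F(J)\cap M'=\emptyset$, and so $|F(J)|\le\alpha n$.

Take $w_0$ from Lemma 3.1 for $F=F(J)$. Summing along paths shows that more than half of the coordinates of any $a\in W$ are within $\kappa_1\log n\sum_{f\in J}|\nabla_fa|$ of $a_{w_0}$. The same is then true of the median. ∎

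## 4 Convex combinations and almost linear functions

This section does not depend on the set $X$. Let $B$ be a linear map from a real vector space to $\mathbb R^d$, where $d\ge2$, and let $\|a\|$ be the Euclidean norm of $Ba$. Let $m$ be a real function on the same space with $m(\lambda a)=\lambda m(a)$ for all real $\lambda$.

**Theorem 4.1** *Let $L\ge2$ be an integer, and let $a_1,\dots,a_q$ be vectors with $q\le2^L$ and $\|a_j\|\le1$. Assume that*

*(a) for each $j$, either $m(a_j)=0$, or $a_j$ is a convex combination of two vectors $a_i,a_{i'}$ with $i,i'<j$;*

*(b) on every subspace spanned by at most $60L^2$ of the vectors, there is a linear function $f$ such that $|m(a)-f(a)|\le\|a\|$ throughout that subspace.*

*Then $m(a_q)\le O(d^3L+L^2)$.*

If $m$ were linear, its maximum over the sequence would be attained at an index with $m(a_j)=0$. We recover this maximum principle by adding a linear perturbation and repeatedly restricting the set of allowed perturbations. In directions where this set is wide, the optimal index wins by a margin that absorbs the error in (b). A volume argument shows that only a few independent directions are narrow, and along these we replace $m$ by a linear function.

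**Proof.** Put $\Lambda=8L$, $T=6L+15$, $\sigma=8\Lambda d(d+1)$ and $R=\sigma d$. We will construct subspaces $\{0\}=W_0\subseteq W_1\subseteq\dots\subseteq W_{T+1}$. Each is spanned by at most $28L^2$ differences $a_i-a_j$, and $B$ is injective on each.

Given $W_t$, let $Q_ta=a-w$, where $w\in W_t$ minimizes $\|a-w\|$. The map $Q_t$ is linear. The function $\rho_t(i,j)=\|Q_t(a_i-a_j)\|$ is a pseudometric, and $\rho_{t+1}\le\rho_t\le2$. Since $56L^2+3\le60L^2$, assumption (b) gives

$$|m(a+a')-m(a)-m(a')|\ \le\ \|a+a'\|+\|a\|+\|a'\| \tag{9}$$

whenever $a,a'$ lie in the span of $W_t$ and three vectors of the sequence.

*Step 1: Potentials.* We associate with $W_t$ a function $F_t$ on $\{1,\dots,q\}$ and a linear function $\varphi_t$, with $\varphi_0=0$, such that for all $i,j$

$$\big|F_t(i)-F_t(j)-m(Q_t(a_i-a_j))-\varphi_t(a_i-a_j)\big|\ \le\ 2L\,\rho_t(i,j), \tag{10}$$

$$\big|(F_{t+1}-F_t)(i)-(F_{t+1}-F_t)(j)\big|\ \le\ \Lambda\,\rho_t(i,j). \tag{11}$$

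We use the dyadic summation familiar from Kalton's work on quasi-linear maps [15]. Take a cycle on at most $2^L$ indices, and let $x_1,x_2,\dots$ be the vectors $Q_t(a_i-a_j)$ along its arcs $j\to i$. They sum to zero. Add consecutive vectors in pairs, in at most $L$ rounds. Every intermediate sum again has the form $Q_t(a_i-a_j)$, so (9) applies, and each round contributes an error of at most $2\sum_l\|x_l\|$. Therefore $|\sum_lm(x_l)|\le2L\sum_l\|x_l\|$.

It follows that the arc lengths $m(Q_t(a_i-a_j))+2L\rho_t(i,j)$ have no negative cycle. Let $u_t$ be a shortest-path potential for these lengths. Since $m$ is odd, the function $F_t(i)=u_t(i)+\varphi_t(a_i)$ satisfies (10).

To define $\varphi_{t+1}$, use (b) to choose a linear $f$ with $|m-f|\le\|\cdot\|$ on $W_{t+1}$, and put

$$\varphi_{t+1}(a)=\varphi_t(a)+f(Q_ta-Q_{t+1}a).$$

Write $x=Q_t(a_i-a_j)$, $x'=Q_{t+1}(a_i-a_j)$ and $x''=x-x'\in W_{t+1}$. The vectors $Bx'$ and $Bx''$ are orthogonal, so $\|x'\|,\|x''\|\le\|x\|$. By (9),

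$$|m(x')+f(x'')-m(x)|\le4\|x\|.$$

Together with (10) for $t$ and $t+1$, this bounds the left side of (11) by $(4L+4)\rho_t(i,j)\le\Lambda\rho_t(i,j)$.

*Step 2: Choosing the subspaces.* For $g\in\mathbb R^d$, define

$$\Phi_t(i,g)=2^{-L}i-F_t(i)+\langle g,Ba_i\rangle .$$

Let $K_0$ be the ball of radius $R$ about the origin. For $t=0,\dots,T$, given $W_t$ and a convex body $K_t$, proceed as follows.

Choose an index $j_t$ such that the convex set $K_t'$ of points $g\in K_t$ at which $j_t$ minimizes $\Phi_t(\cdot,g)$ has volume at least $2^{-L}\operatorname{vol}K_t$. Let $\operatorname{wid}(y)$ be the length of the interval $\{\langle g,y\rangle:g\in K_t'\}$. Start with $W=W_t$. While some $i$ satisfies

$$\operatorname{wid}\big(B(a_i-a_{j_t})\big)<\sigma\cdot\operatorname{dist}\big(B(a_i-a_{j_t}),\,BW\big), \tag{12}$$

add $a_i-a_{j_t}$ to the generators of $W$. Each addition increases the dimension of $BW$, so $B$ stays injective and the process stops. Let $W_{t+1}$ be the result. With $\bar g$ the centroid of $K_t'$, put

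$$K_{t+1}=(1-1/d)K_t'+\bar g/d\ \subseteq\ K_t'.$$

We now verify the bound on the dimensions. Since $(1-1/d)^d\ge1/4$,

$$\operatorname{vol}K_t'\ \ge\ 2^{-(L+2)(t+1)}\operatorname{vol}K_0 . \tag{13}$$

Let $y_1,\dots,y_k$ be the images under $B$ of all generators added so far, in order. Let $\tau_l$ be the distance from $y_l$ to the span of its predecessors. The bodies are nested, so (12) shows that $\langle g,y_l\rangle$ varies by at most $\sigma\tau_l$ on $K_t'$.

On the span of the $y_l$, the map $g\mapsto(\langle g,y_l\rangle)_l$ multiplies volumes by $\prod_l\tau_l$. The projection of $K_t'$ onto this span therefore has volume at most $\sigma^k$. The volumes $\nu_l$ of the unit balls satisfy $\nu_{l-1}\le(l/2)\nu_l$, and hence

$$\operatorname{vol}K_t'\ \le\ \sigma^kR^{d-k}\nu_{d-k}\ \le\ \Big(\frac{\sigma d}{2R}\Big)^k\operatorname{vol}K_0\ =\ 2^{-k}\operatorname{vol}K_0 .$$

Comparing with (13) gives $k\le(L+2)(T+1)\le28L^2$. Step 1 thus applies to $W_{t+1}$, and the construction can continue.

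*Step 3: Margins.* Fix $i$. The affine function $\Phi_t(i,\cdot)-\Phi_t(j_t,\cdot)$ is nonnegative on $K_t'$. Its maximum there is at least $\sigma\rho_{t+1}(i,j_t)$, because (12) fails for $W_{t+1}$.

By the Minkowski–Radon inequality [3], a nonnegative affine function on a convex body in $\mathbb R^d$ takes at least $1/(d+1)$ of its maximum at the centroid. Our function is therefore at least $\sigma\rho_{t+1}(i,j_t)/(d(d+1))$ throughout $K_{t+1}$.

Fix a point $g\in K_{T+1}$ and write $\Gamma_t(i)=\Phi_t(i,g)-\Phi_t(j_t,g)$. For all $i$ and all $t\le T$, we have shown that

$$\Gamma_t(i)\ \ge\ 8\Lambda\,\rho_{t+1}(i,j_t). \tag{14}$$

The error in (10) is measured by $\rho_t$, so we need a margin in that pseudometric as well. Define

$$\delta_t=\max_i\ \{2\Lambda\rho_t(i,j_t)-\Gamma_t(i)\}\ \ge\ 0.$$

We claim that $\delta_{t+1}\le\frac34\delta_t$ for $t<T$. Averaging (14) with the inequality $\Gamma_t(i)\ge2\Lambda\rho_t(i,j_t)-\delta_t$, and then using (11), gives

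$$\Phi_{t+1}(i,g)-\Phi_{t+1}(j_t,g)\ \ge\ 4\Lambda\rho_{t+1}(i,j_t)-\delta_t/2 . \tag{15}$$

For $i=j_{t+1}$ the left side is nonpositive, so $2\Lambda\rho_{t+1}(j_{t+1},j_t)\le\delta_t/4$. For every $i$, the left side is at most $\Gamma_{t+1}(i)$. The triangle inequality now gives

$$\Gamma_{t+1}(i)\ \ge\ 2\Lambda\rho_{t+1}(i,j_t)-\delta_t/2\ \ge\ 2\Lambda\rho_{t+1}(i,j_{t+1})-3\delta_t/4,$$

which proves the claim. Since $\delta_0\le32L$ and $(3/4)^3<1/2$, we obtain $\delta_T<2^{-L}$.

*Step 4: The final index.* Let $j=j_T$, and suppose that $a_j=\mu a_i+(1-\mu)a_{i'}$ with $i,i'<j$ and $0\le\mu\le1$. By homogeneity,

$$\mu\,m(Q_T(a_i-a_j))+(1-\mu)\,m(Q_T(a_{i'}-a_j))=0 .$$

The terms involving $\varphi_T$ and $g$ cancel in the same way. Put $\bar\rho=\mu\rho_T(i,j)+(1-\mu)\rho_T(i',j)$. The definition of $\delta_T$ and (10) give

$$2\Lambda\bar\rho-\delta_T\ \le\ \mu\Gamma_T(i)+(1-\mu)\Gamma_T(i')\ \le\ 2L\bar\rho-2^{-L}.$$

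This contradicts $\delta_T<2^{-L}$. By (a), it follows that $m(a_j)=0$.

Since $\Gamma_T(q)\ge0$, we have $F_T(q)-F_T(j)\le1+2R$. Applying (11) repeatedly gives $F_0(q)-F_0(j)\le1+2R+2\Lambda T$. Finally, (10) for $t=0$ and (9) yield

$$m(a_q)\ \le\ m(a_q-a_j)+m(a_j)+4\ \le\ 2R+2\Lambda T+4L+5\ =\ O(d^3L+L^2).$$

∎

## 5 Sizes of disjunctive proofs

### 5.1 From trees to sequences

Once $z$ is fixed, a disjunctive proof gives a derivation that only takes nonnegative combinations. We need all vectors in this derivation to lie in low-dimensional subspaces from a small family that is independent of $z$. We achieve this by treating the smaller subtree first at each branching, a device also used in [12].

For an affine function $f(s)=as+a_0$ on $\mathbb R^C$, we call $a$ the *linear part* of $f$.

**Lemma 5.1** *Consider a disjunctive proof of $cx\ge21r-\gamma$ of size $\ell$ from a system $Ax\ge b$ valid for $X$. Let $N=3n\ell$. There is a set $\mathcal A\subseteq\mathbb R^C$ of at most $N$ vectors such that, for every optimal point $(\bar s,\bar z)\in X$, there are affine functions $f_1,\dots,f_q$ on $\mathbb R^C$, with $q\le N$, satisfying the following.*

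*(a) Each $f_j$ is either* initial, *meaning that it is zero or a row of $Ax-b$ with $z=\bar z$ substituted, or it equals $\lambda f_i+\lambda'f_{i'}$ with $i,i'<j$ and $\lambda,\lambda'>0$.*

*(b) The linear part of each $f_j$ is in the span of at most $\log\ell+2$ vectors of $\mathcal A$.*

*(c) The linear part of $f_q$ is the all-ones vector $\mathbf 1$, and $f_q(\bar s)\le\gamma/3$.*

**Proof.** Write each inequality as $g\ge0$ or $g>0$. By Helly's theorem and Motzkin's transposition theorem, each leaf has a certificate

$$\lambda_0+\sum_{i=1}^k\lambda_ig_i\equiv0,\qquad k\le n+1, \tag{16}$$

formed from its inequalities. Here $\lambda_0\ge0$ and $\lambda_1,\dots,\lambda_k>0$, and either $\lambda_0>0$ or one of the inequalities is strict. Fix one certificate for each leaf.

Let $\mathcal A$ contain $\mathbf 1$ and the continuous coefficient vectors of the functions used at (H) nodes, of the $g_i$ in the certificates, and of the partial sums of the certificates. Then $|\mathcal A|\le(2n+3)\ell\le N$.

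Now substitute $z=\bar z$ everywhere, and start the sequence with $f_1=0$. Let $\mathcal H$ be a set of weak or strict inequalities, called *assumptions*, that includes $1>0$ and $21r-\gamma-cx>0$. Call $g\ge0$ *available under* $\mathcal H$ if

$$g=\lambda f_j+\sum_{h\in\mathcal H}\mu_hh \tag{17}$$

for a member $f_j$ of the current sequence, some $\lambda>0$ and some $\mu_h\ge0$. Call $g>0$ available if, in addition, a strict assumption has a positive multiplier.

We claim that if the inequalities added on the path to a node are all available under $\mathcal H$, then the sequence can be extended so that $0>0$ is available under $\mathcal H$. We use induction on the subtree of the node.

At a leaf, append the rows of $Ax-b$ that occur in (16). Every $g_i$ then has a representation (17). Substitute these representations into (16), and append the partial sums of the terms that come from the sequence. This makes $0>0$ available and adds at most $2(n+1)$ members. The linear part of each new member is a vector of $\mathcal A$ plus a combination of the linear parts of the assumptions.

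At a (D) node, pass to a child whose polyhedron contains $\bar z$. Its new inequalities are given by nonnegative constants, so they are available.

At an (H) node, consider a child with at most half of the leaves. Write its new inequality as $h\ge0$ or $h>0$. Add this inequality to the assumptions and apply induction to that child. If the resulting representation of $0>0$ gives $h$ the multiplier zero, we are done. Otherwise, solve it for $-h$. This makes $-h\ge0$ available under $\mathcal H$. If the added assumption was weak, then a strict member of $\mathcal H$ has a positive multiplier, so $-h>0$ is available. In both cases the inequality of the other child is available under $\mathcal H$, and we apply induction to that child with $\mathcal H$ unchanged. This proves the claim.

Apply the claim at the root with only the two required assumptions. Each further assumption halves the number of leaves, so at most $\log\ell$ further assumptions are present at any time. This gives (b). At the end we have

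$$0=\lambda f_j+\mu_0+\mu_1(21r-\gamma-cx),$$

where $\mu_0,\mu_1\ge0$ are not both zero. Every member of the sequence is nonnegative at $\bar s$, so $\mu_1>0$. Appending $\lambda f_j/(3\mu_1)$ gives (c). Each leaf is visited at most once, and so $q\le2(n+1)\ell+2\le N$. ∎

### 5.2 The lower bound

**Theorem 5.2** *There is a constant $\kappa>0$ such that the following holds for the sets $X$ of Section 2. Let $Ax\ge b$ be any finite system of sparse inequalities valid for $X$. If $cx\ge21n/20-\gamma$ has a disjunctive proof of size $\ell$ from this system, then*

$$\gamma+1\ \ge\ \frac{\kappa\,n}{\log^{20}(n\ell)} .$$

**Proof.** The optimal value is $21n/20$, so $\gamma\ge0$. Take $N$ and $\mathcal A$ from Lemma 5.1 and put

$$L=\lceil\log N\rceil,\qquad k=60L^3,\qquad \pi=\kappa_2L^4/n,\qquad d=\lceil4\pi n\rceil,$$

where $\kappa_2$ is a large constant. If $\pi>1$, the assertion holds for a small enough constant $\kappa$. We may therefore assume $\pi\le1$.

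For each antichain $M\subseteq E$, fix a sequence $f_1,\dots,f_q$ for the point $p^M=(\bar s,\bar z)$. Let $a_j$ be the linear part of $f_j$. Expanding the sequence gives $f_q=\sum_i\mu_if_i$, where $i$ runs over the initial members and $\mu_i\ge0$. By Lemma 2.2,

$$\sum_i\mu_i\sum_{e\in M}|\nabla_ea_i|\ \le\ 6f_q(\bar s)\ \le\ 2\gamma . \tag{18}$$

Choose $M$ and $M'$ at random as in Section 3. We claim that each of the following events has probability at least $3/4$:

1. The conclusion of Lemma 3.2 holds for every subspace spanned by at most $k$ vectors of $\mathcal A$.
2. $|M'|\le d$.
3. $\sum_i\mu_i\sum_{e\in M'}|\nabla_ea_i|\le8\pi\gamma$.

The set $\mathcal A$ does not depend on $M$. By the union bound, the first event fails with probability at most

$$N^kn^k\exp(-\alpha\alpha'\pi n)\ \le\ 2^{120L^4}\exp(-\alpha\alpha'\kappa_2L^4),$$

which is at most $1/4$ for large $\kappa_2$. The bound for the second event follows from Markov's inequality. For the third, condition on $M$. The sequence is then fixed, and by (18) the expectation of the sum is at most $2\pi\gamma$. Markov's inequality applies again.

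Fix $M$ and $M'$ for which all three events hold. Let $Ba=(\nabla_ea)_{e\in M'}$, padded with zeros to length $d$, and define

$$m(a)=\frac{\operatorname{med}(a)}{\kappa_1L\sqrt d}.$$

Any $60L^2$ of the vectors $a_j$ lie in the span of at most $k$ vectors of $\mathcal A$, by Lemma 5.1(b). On this span, (8) and the Cauchy–Schwarz inequality show that $m$ differs from a linear function by at most $\|\cdot\|$.

It remains to normalize the sequence. Give each initial member the weight $\omega_i=\|a_i\|+\tau$, where $\tau>0$. If $f_j=\lambda f_i+\lambda'f_{i'}$, put $\omega_j=\lambda\omega_i+\lambda'\omega_{i'}$. By the third event, for small enough $\tau$,

$$\omega_q\ \le\ 8\pi\gamma+\tau\sum_i\mu_i\ \le\ 8\pi(\gamma+1). \tag{19}$$

The vectors $a_j/\omega_j$ satisfy $\|a_j/\omega_j\|\le1$. The initial ones have median zero because the system is sparse, and each of the others is a convex combination of two earlier ones. Theorem 4.1 therefore applies. Since $a_q=\mathbf 1$, it gives

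$$\frac1{\omega_q}\ \le\ \kappa_1L\sqrt d\cdot O(d^3L+L^2)\ =\ O(L^{16}).$$

Together with (19), this yields $\gamma+1\ge\Omega(1/(\pi L^{16}))=\Omega(n/L^{20})$. ∎

We finish by stating the bound for specific families of cuts. A $k$-branch split cut comes from a disjunction with $2^k$ terms. A $k$-row intersection cut comes from a lattice-free convex set in $\mathbb R^k$, applied to $k$ integral linear forms in $z$. Maximal lattice-free convex sets have at most $2^k$ facets, so this is also a disjunction with at most $2^k$ terms.

**Corollary 5.3** *Let $k\ge1$. Consider a branch-and-cut proof for $\min\{cx:x\in X\}$ that starts from sparse valid inequalities and has $\ell$ nodes and cuts in total. Suppose that it branches on split disjunctions or arbitrary hyperplanes. Suppose also that each cut is a $k$-branch split cut, a $k$-row intersection cut, or a mixing inequality with at most $2^k$ terms. Then the gap $\gamma$ that it leaves satisfies*

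$$\gamma+1\ \ge\ \Omega\!\left(\frac{n}{(k+\log(n\ell))^{20}}\right).$$

*In particular, for fixed $0<\delta<1$ and $k=o(n^{\delta/20})$, reaching a gap of at most $n^{1-\delta}$ requires $\ell\ge2^{\Omega(n^{\delta/20})}$.*

**Proof.** By Section 1.1, the proof can be converted into a disjunctive proof of size $O(4^k\ell)$. Apply Theorem 5.2. ∎
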